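# Uniform consistency and exact rates for HTERF: a confounder costs half a dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

HTERF is a causal forest whose cuts greedily maximise a contrast of differences in means. We strengthen its pointwise consistency theorem for observational data, without forcing balanced or random cuts. We first show that the ♠-class hypothesis of that theorem does not control confounding, and we replace it by a condition that does. When all coordinates are candidates at each node, the new condition gives uniform almost sure consistency, with dependent covariates, any number of trees and any leaf size $k$ such that $\ln n\ll k\ll n$. For smooth models we obtain the rate $(\ln n/n)^{1/(2+d_*)}$ at regular points. In $d_*$, an effect modifier counts for one, a confounder for one half, and any other covariate for zero. Under a sign condition, a matching lower bound holds for forests of any size. Almost every smooth model satisfies our hypotheses at almost every point.

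*Keywords:* causal forest, confounding, heterogeneous treatment effect, rate of convergence, uniform consistency

## 1. Introduction

A tree that estimates individual treatment effects from observational data has two tasks. It must separate individuals whose effects differ, and it must make treated and control individuals comparable within each leaf. The splitting criterion of HTERF (Jocteur et al. (2024)) was designed for the first task. We study whether it also performs the second, and at what cost.

Our first contribution is a uniform version of the consistency theorem of Jocteur et al. (2024) which is valid under confounding. The main contribution is an exact rate. With no information on the roles of the covariates, the greedy rule builds cells of width $\delta$ along effect modifiers, $\sqrt\delta$ along confounders, and of order one in the other directions. The rate is therefore governed by

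$$d_*=\#\{\text{effect modifiers}\}+\tfrac12\,\#\{\text{confounders that do not modify the effect}\}.$$

To our knowledge, no rate of convergence to a general treatment effect was previously known for this criterion under confounding, unless the cuts were constrained.

Section 2 gives the framework and earlier work. Section 3 describes the algorithm and its population counterpart. The results are stated in Section 4 and illustrated in Section 5. Section 6 discusses their scope, and Appendix A contains the proofs.

## 2. Inference for treatment effect

### 2.1. The causal framework

We observe independent copies $(\mathbf X_i,W_i,Y_i)_{i\le n}$ of $(\mathbf X,W,Y)$. Here $\mathbf X\in\mathcal X=[0,1]^d$ has density $f$, the treatment $W$ is binary, and $Y=Y(W)$. Unconfoundedness, $\{Y(0),Y(1)\}\perp\!\!\!\perp W\mid\mathbf X$, is assumed throughout. Write

$$\tau_w(\mathbf x)=\mathbb E[Y(w)\mid \mathbf X=\mathbf x],\qquad \tau=\tau_1-\tau_0,\qquad e(\mathbf x)=\mathbb P(W=1\mid\mathbf X=\mathbf x),$$

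and set $q_1=fe$, $q_0=f(1-e)$. The target is the conditional average treatment effect $\tau$.

### 2.2. Methods for causal effect estimation

Causal trees and forests were developed by Athey and Imbens (2016), Wager and Athey (2018) and Athey et al. (2019). The theory in the last two papers requires every cut to be balanced and every coordinate to be cut with positive probability. Its rates are no faster than $n^{-1/(2+d)}$. In regression, Bettinger et al. (2026) reach this rate uniformly, up to logarithms, by constraining the shape of the cells.

Greedy cuts are better understood in regression. Consistency was proved for additive models by Scornet et al. (2015) and studied for the ♠-class by Elie-Dit-Cosaque and Maume-Deschamps (2022). Chi et al. (2022) obtain rates under a sufficient impurity decrease condition. The closest work on rates is Xu et al. (2026), who show that CART adapts to local anisotropic smoothness under that condition and further structural assumptions. These results do not involve confounding.

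### 2.3. Limitations of the difference-in-means criterion

Cattaneo et al. (2025) show that, without a growing leaf size, greedy causal trees can converge uniformly more slowly than any power of $n$. They point out that the trade-off created by a minimum leaf size is only partly understood. Ihlo and Behr (2026) show that the criterion can overlook a confounder, and propose another criterion. Below we keep the original criterion and quantify that trade-off.

## 3. Estimation of causal effect with HTERF

### 3.1. Algorithm

Each tree uses two subsamples $\mathcal I_1,\mathcal I_2$, drawn independently of the data. Each contains at least a fixed positive fraction of the observations. They are disjoint in HTERF, but we do not need this.

At each node a nonempty set $\mathcal M_{try}$ of coordinates is offered. These sets are i.i.d. and independent of the data and subsamples. Their law does not depend on $n$, and each coordinate is offered with probability at least $\pi>0$.

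A rectangle $A=\prod_j[a_j,b_j]$ has centre $\mathbf m$, side lengths $h_j$ and volume $|A|$. The cut $(j,t)$, $t\in[0,1]$, divides it at $x_j=a_j+th_j$ into $A_L$ and $A_R$. It is *admissible* if each child contains at least $k=k_n$ treated and $k$ control observations from each subsample. Among the admissible cuts along offered coordinates, the tree maximises

$$\Delta(A,j,t)=\hat p(1-\hat p)\big(\hat D(A_R)-\hat D(A_L)\big)^2. \tag{3.1}$$

Here $\hat p$ is the proportion of the points of $A$ that fall in $A_L$, and $\hat D$ is the treated mean minus the control mean. Both are computed on $\mathcal I_1$. Ties are broken by a fixed measurable rule at the node. A node with no such cut is a leaf.

In a leaf, the tree predicts the difference in means computed on $\mathcal I_2$, with $0/0=0$. The estimator $\hat\tau_{B,n}$ averages $B=B_n$ trees, which are i.i.d. given the data.

### 3.2. Theoretical tree

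Let $\mathcal A$ be the compact set of closed rectangles in $\mathcal X$, including those with sides of length zero. In population quantities we identify a node with its closure. For $A\in\mathcal A$ put

$$\langle g\rangle_A=\int_{[-1/2,1/2]^d}g(m_1+h_1u_1,\dots,m_d+h_du_d)\,d\mathbf u,\qquad D(A)=\frac{\langle\tau_1q_1\rangle_A}{\langle q_1\rangle_A}-\frac{\langle\tau_0q_0\rangle_A}{\langle q_0\rangle_A}.$$

Thus $D$ is the population version of $\hat D$, and $D(\{\mathbf x\})=\tau(\mathbf x)$. When $e$ varies on $A$, $D(A)$ generally differs from $\mathbb E[\tau(\mathbf X)\mid\mathbf X\in A]$. Define

$$G(A,j,t)=D(A_R)-D(A_L),\qquad \Gamma(A,j,t)=\sqrt{t(1-t)}\,|G(A,j,t)|,\qquad \Gamma^\star(A)=\max_{j,t}\Gamma(A,j,t).$$

Up to bounded factors, $\Gamma^2$ is the criterion that a theoretical tree maximises.

## 4. Consistency of HTERF

### 4.1. Existing results

Theorem 4.1 of Jocteur et al. (2024) asserts that $\hat\tau_{B,n}(\mathbf x)\to\tau(\mathbf x)$ almost surely at each $\mathbf x$, without a rate. It assumes:

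- independent covariates and light-tailed noise independent of them;
- continuous $\tau_0,\tau_1$ in the ♠-class;
- leaves of size at least $C\sqrt n(\ln n)^\beta$, with $\beta>5/2$;
- polynomially many trees, and a bound on the coefficient of variation of the leaf counts.

A function is in the ♠-class if it is constant on every rectangle on which all its one-dimensional conditional means are constant. On a flat rectangle we interpret these means by conditioning on the fixed coordinates.

The proof compares $\Delta$ with a criterion built from $\mathbb E[\tau(\mathbf X)\mid\mathbf X\in A]$ rather than $D(A)$. Section 5.2 shows that this step fails under confounding.

### 4.2. New consistency results

**Assumption 4.1.**

- *The functions $f,e,\tau_0,\tau_1$ are continuous on $\mathcal X$, with $f>0$ and $0<e<1$.*
- *The noise $\varepsilon=Y-\tau_W(\mathbf X)$ satisfies $\mathbb E[\exp(|\varepsilon|/\sigma)\mid\mathbf X,W]\le2$ for some $\sigma>0$.*
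- *$k/\ln n\to\infty$ and $k/n\to0$.*

**Definition 4.1.** *A rectangle $A\in\mathcal A$ is a* trap *if $\Gamma^\star(A)=0$. The model satisfies* condition ♣ *if, for every trap $A$, the function $D$ is constant on the sub-rectangles of $A$.*

**Remark 4.1.** Suppose that $e$ or $\tau_0$ is constant. Then $D(A)$ is the mean of $\tau$ on $A$ for the weight $q_1$. Differentiating in the position of the cut shows that $A$ is a trap exactly when all the one-dimensional conditional means of $\tau$ for this weight are constant. There are two consequences.

1. For independent covariates and constant $e$, condition ♣ says exactly that $\tau$ is in the ♠-class.
2. If $\tau=\sum_jg_j(x_j)$, then ♣ holds whatever the dependence between covariates. Indeed, on a trap, $\operatorname{Var}(\tau)=\sum_j\operatorname{Cov}(\tau,g_j)=0$.

**Theorem 4.1.** *Let Assumption 4.1 and condition ♣ hold.*

1. *If all coordinates are offered at each node, then for every sequence $B_n$,*
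$$\sup_{\mathbf x\in\mathcal X}|\hat\tau_{B,n}(\mathbf x)-\tau(\mathbf x)|\xrightarrow[n\to\infty]{a.s.}0 .$$
2. *If moreover $f,e,\tau_0,\tau_1$ are real analytic near $\mathcal X$, this supremum is a.s. $\mathcal O\big((k/n)^{b}+\sqrt{\ln n/k}\big)$ for some $b>0$ depending on the model.*
3. *For random $\mathcal M_{try}$ and $B/\ln n\to\infty$, we have $\int_{\mathcal X}|\hat\tau_{B,n}-\tau|\to0$ a.s. The convergence is uniform if, for every $A$ of positive volume, every set that can be offered contains some $j$ with $G(A,j,\cdot)\not\equiv0$.*

To obtain an exact rate we distinguish the roles of the covariates. The algorithm does not know these roles.

**Assumption 4.2.** *The functions $f,e,\tau_0,\tau$ are of class $C^3$ near $\mathcal X$. The coordinates are partitioned into modifiers $\mathcal E$, confounders $\mathcal C$ and prognostic variables $\mathcal P$, with $J=\mathcal E\cup\mathcal C\neq\emptyset$. The effect $\tau$ depends only on $\mathbf x^{\mathcal E}$, and the propensity $e$ depends only on $\mathbf x^J$.*

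Both $f$ and $\tau_0$ may depend on all the coordinates. Let $\nu_j=1,\frac12,0$ for $j$ in $\mathcal E,\mathcal C,\mathcal P$ respectively, and set

$$d_*=\sum_j\nu_j=\#\mathcal E+\tfrac12\#\mathcal C,\qquad k_n^*=n^{2/(2+d_*)}(\ln n)^{d_*/(2+d_*)}.$$

For a possibly flat rectangle $U\subset[0,1]^{\mathcal P}$, and for $j\in\mathcal C$, let

$$\bar\tau_0(\mathbf x^J,U)=\frac{\langle\tau_0f\rangle_{\{\mathbf x^J\}\times U}}{\langle f\rangle_{\{\mathbf x^J\}\times U}},\qquad \beta_j(\mathbf x^J,U)=\frac{\partial_j\bar\tau_0(\mathbf x^J,U)\,\partial_je(\mathbf x^J)}{12\,e(\mathbf x^J)(1-e(\mathbf x^J))}.$$

**Definition 4.2.** *A point $\mathbf x$ is* regular *if the following hold.*

1. *$\partial_j\tau(\mathbf x)\ne0$ for $j\in\mathcal E$, and $\partial_je(\mathbf x)\neq0$ for $j\in\mathcal C$.*
2. *For every rectangle $U\ni\mathbf x^{\mathcal P}$ and every nonzero $\mathbf u\in\mathbb R^{\mathcal C}$, either $u_j\partial_j\bar\tau_0(\mathbf x^J,U)\ne0$ for some $j$, or $\sum_ju_j\partial_j\bar\tau_0(\mathbf x^J,\cdot)$ takes different values on the two parts of some cut of $U$.*

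The second item holds as soon as none of the derivatives $\partial_j\bar\tau_0(\mathbf x^J,U)$ vanishes. When $\mathcal P=\emptyset$, it means that $\partial_j\tau_0(\mathbf x)\ne0$ for $j\in\mathcal C$.

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 and condition ♣ hold. Let all coordinates be offered at each node, and let $B_n$ be arbitrary.*

1. *Almost surely, for every compact set $\mathcal K$ of regular points,*
$$\sup_{\mathbf x\in\mathcal K}|\hat\tau_{B,n}(\mathbf x)-\tau(\mathbf x)|=\mathcal O\left(\Big(\frac kn\Big)^{1/d_*}+\sqrt{\frac{\ln n}k}\right).$$
*For $k\asymp k_n^*$ this is $\mathcal O\big((\ln n/n)^{1/(2+d_*)}\big)$.*
2. *Suppose that all points are regular, that $\mathcal C\ne\emptyset$, and that all the $\beta_j$ are everywhere positive. There are $L,c,C>0$ such that, if $k\ge Lk_n^*$, then almost surely for $n$ large,*
$$c\Big(\frac kn\Big)^{1/d_*}\le\int_{\mathcal X}(\hat\tau_{B,n}-\tau)\le\sup_{\mathcal X}|\hat\tau_{B,n}-\tau|\le C\Big(\frac kn\Big)^{1/d_*}.$$

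In the second case, the choice $k=\lceil Lk_n^*\rceil$ gives an error of exact order $(\ln n/n)^{1/(2+d_*)}$, however many trees are averaged.

The next result shows that the structural hypotheses almost always hold. A Borel subset of a Banach space is *shy* if some compactly supported probability measure gives mass zero to all its translates. Shy sets have empty interior and are stable under countable unions. In finite dimension they are the Lebesgue null sets (Hunt et al. (1992)). "Almost every" function will mean outside a countable union of closed shy sets, so the exceptional set is also meagre.

**Theorem 4.3.** *Fix the partition $(\mathcal E,\mathcal C,\mathcal P)$ and a positive $C^3$ density $f$. For almost every propensity $e\in C^3([0,1]^J)$, the following holds for almost every pair $(\tau,\tau_0)\in C^3([0,1]^{\mathcal E})\times C^3(\mathcal X)$:*

- *$G(A,j,\cdot)\not\equiv0$ whenever $j\in J$ and $h_j>0$;*
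- *condition ♣ is satisfied;*
- *Lebesgue-almost every point is regular.*

Hence, for almost every smooth model, HTERF with all coordinates offered and $k\asymp k_n^*$ is uniformly consistent. It also converges at the rate $(\ln n/n)^{1/(2+d_*)}$ at almost every point.

### 4.3. Interpretability

The three roles can be read from the tree. Put

$$\delta(A)=\max_{j\in J}h_j^{1/\nu_j},\qquad \rho_n=\max\big\{(k/n)^{1/d_*},\ (\ln n/n)^{1/(2+d_*)}\big\}.$$

**Theorem 4.4.** *In the setting of Theorem 4.2(1), fix $\mathcal K$ and $\epsilon>0$. There is $\Lambda$ such that, almost surely for $n$ large, the following holds in all but a fraction $n^{-2}$ of the trees, along the path to any $\mathbf x\in\mathcal K$.*

1. *The nodes with $\delta(A)\ge\Lambda\rho_n$ satisfy $h_j\asymp\delta(A)^{\nu_j}$ for all $j$. At most $\Lambda$ of them are cut along $\mathcal P$.*
2. *At a node with $\Lambda\rho_n\le\delta(A)\le1/\Lambda$, a cut along a modifier has $|t-\frac12|\le\epsilon$. A cut along a confounder has $t$ within $\epsilon$ of one of the values $\frac12(1\pm2^{-1/2})$, about $0.146$ and $0.854$.*

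## 5. Examples

### 5.1. A first example

Let $\mathbb P(W=1)=\frac12$. Given $W=w$, let the coordinates be independent, with density proportional to $\exp(wz)$ for $j\in\mathcal C$ and uniform otherwise. The propensity is then logistic. Take $\tau_0=\sum_jx_j$ and $\tau=\sum_{j\in\mathcal E}x_j$. Integration gives

$$D(A)=\sum_{j\in\mathcal E}m_j+\sum_{j\in\mathcal C}\Big(\frac{h_j}2\coth\frac{h_j}2-1\Big).$$

So $G(A,j,0)>0$ whenever $j\in J$ and $h_j>0$, and ♣ holds. All points are regular and $\beta_j=1/12$. Both parts of Theorem 4.2 apply when $\mathcal C\neq\emptyset$. With one modifier and four confounders the rate is $(\ln n/n)^{1/5}$, for every fixed $d\ge5$.

### 5.2. An additive model on which HTERF fails

Let $\mathbf X$ be uniform on $[0,1]^3$, let $e(\mathbf x)=\frac14+\frac{x_3}2$, and let the noise be standard Gaussian and independent of $(\mathbf X,W)$. The distribution functions of the third covariate in the two arms are $F_1(z)=(z+z^2)/2$ and $F_0(z)=(3z-z^2)/2$. Set

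$$\tau_0(\mathbf x)=F_0(x_3),\qquad\tau_1(\mathbf x)=x_1+x_2+F_1(x_3),\qquad\text{so that}\quad\tau(\mathbf x)=x_1+x_2-x_3(1-x_3).$$

**Proposition 5.1.** *Let all coordinates be offered, and let $\sqrt{n\ln n}\ll k\ll n$. Then almost surely $\hat\tau_{B,n}(\mathbf x)\to x_1+x_2$ uniformly. In particular HTERF is inconsistent at every interior point.*

The functions $\tau_0,\tau_1,\tau$ are additive, hence in the ♠-class. The range of $k$ includes $\sqrt n(\ln n)^\beta$ for $\beta>5/2$. Consequently Proposition A.3 and Theorem A.1 of Jocteur et al. (2024) fail when the propensity is allowed to vary. We make no claim about the coefficient-of-variation condition in this example; those two statements do not assume it.

## 6. Discussion

It is classical that stratification leaves a bias which is quadratic in the width of the strata (see Cochran (1968)). Theorem 4.2 shows that the greedy criterion finds the corresponding anisotropic cells by itself. By Theorem 4.4, it detects a confounder through off-centre cuts, whose two children carry unequal biases.

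These results have limits. They require a continuous positive density and a continuous propensity with overlap. The rates require all coordinates to be offered, and the best leaf size depends on $d_*$. The lower bound concerns HTERF, and other estimators can exploit smoothness further. Finally, we analyse the algorithm without the preliminary estimated centering used in its implementation.

## A. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, $k$, the tree or the node. Put $r(A)=\sqrt{\ln n/(n|A|)}$.

### A.1. Empirical and theoretical cuts

The first lemma is a standard form of adaptive concentration; compare Wager and Walther (2015) and Xu et al. (2026).

**Lemma A.1.** *For $n$ large, a given tree has the following property with probability at least $1-n^{-6}$. For both subsamples $\mathcal I$, both $w$, both $Z\in\{\mathbb 1_{W=w},Y\mathbb 1_{W=w}\}$ and all products of intervals $A$,*

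$$\Big|\sum_{i\in\mathcal I}Z_i\mathbb 1_{\mathbf X_i\in A}-\#\mathcal I\;\mathbb E[Z\mathbb 1_{\mathbf X\in A}]\Big|\le C\big(\sqrt{n|A|\ln n}+\ln n\big).$$

*Proof.* Condition on $\mathcal I$. By treating positive and negative parts separately, we may assume $Z\ge0$. Assumption 4.1 gives $\mathbb E[Z^p\mathbb 1_{\mathbf X\in A}]\le p!\,C^p|A|$ for integers $p\ge1$. For fixed $A$, Bernstein's inequality (Boucheron et al. (2013), Theorem 2.10) bounds the deviation by $C(\sqrt{n|A|s}+s)$ outside an event of probability $2\exp(-s)$.

Take $s=(2d+7)\ln n$ and a union bound over the at most $(n+1)^{2d}$ rectangles with endpoints in $n^{-1}\mathbb Z$. Almost surely no observation lies on their boundaries. Up to these boundaries, any $A$ lies between two such rectangles, the inner one possibly empty, whose volumes differ by at most $2d/n$. Since $Z\ge0$, the bound extends to $A$. □

Call a tree *good* if it has this property. By Markov's inequality and the Borel–Cantelli lemma, almost surely for $n$ large, at most a fraction $n^{-2}$ of the trees are not good. Also $\max_{i\le n}|Y_i|=\mathcal O(\ln n)$ almost surely. These trees therefore contribute $o(1/n)$ to the error, uniformly in $\mathbf x$ and whatever $B$ is. It remains to study good trees, for $n$ large.

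**Lemma A.2.** *There is $K\ge1$ such that the following holds in a good tree.*

1. *Every node satisfies $n|A|\ge k/K$. The prediction in a leaf $A$ is within $K\sqrt{\ln n/k}$ of $D(A)$.*
2. *Suppose that a cut $(i,u)$ of a node $A$, along an offered coordinate, satisfies*
$$u(1-u)\,n|A|\ge Kk\qquad\text{and}\qquad\Gamma(A,i,u)\ge Kr(A). \tag{A.1}$$
*Then $A$ is split, and the chosen cut $(j,t)$ satisfies $\Gamma(A,j,t)\ge\Gamma(A,i,u)/K$.*

*Proof.* If one of the four counts of a rectangle $A$ is at least $k$, then Lemma A.1 and $k\gg\ln n$ give $n|A|\ge ck$. Whenever $n|A|\ge ck$, all four counts equal $1+o(1)$ times their expectations, which are of order $n|A|$. The differences in means on both subsamples then equal $D(A)+\mathcal O(r(A))$. This proves the first item.

For an admissible cut, these facts apply to both children. Since $r(A_L)=r(A)/\sqrt t$ and $r(A_R)=r(A)/\sqrt{1-t}$, we obtain

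$$\hat p(1-\hat p)\asymp t(1-t),\qquad\sqrt{\Delta(A,j,t)}=\sqrt{\hat p(1-\hat p)}\,|G(A,j,t)|+\mathcal O(r(A)). \tag{A.2}$$

For $K$ large, the first inequality in (A.1) makes $(i,u)$ admissible. The chosen cut therefore satisfies $C\,\Gamma(A,j,t)\ge c\,\Gamma(A,i,u)-Cr(A)$. The second inequality in (A.1) gives the result for $K$ large. □

### A.2. Uniform consistency

We shall use the fact that a cut with a large criterion cannot create a thin child. Related facts for CART appear in Klusowski (2019) and Xu et al. (2026).

**Lemma A.3.** *Let all coordinates be offered and fix $\eta>0$. For $n$ large, every root-to-leaf path of a good tree contains a node with $\Gamma^\star<\eta$. If $D$ is Lipschitz in the endpoints of $A$, this also holds with $\eta=C(k/n)^{1/(2d+2)}$.*

*Proof.* The function $D$ is bounded and uniformly continuous on $\mathcal A$. Hence there is $\kappa\in(0,1)$ such that

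$$\Gamma(A,j,t)\ge\eta/K\quad\Longrightarrow\quad t(1-t)h_j\ge\kappa. \tag{A.3}$$

Suppose that $\Gamma^\star\ge\eta$ along a whole path. We show by induction that each node on it has all sides at least $\kappa$ and is split. The root has sides $1$. If $A$ has all sides at least $\kappa$, then $|A|\ge\kappa^d$. By (A.3), a maximiser of $\Gamma(A,\cdot,\cdot)$ satisfies (A.1) as soon as

$$n\kappa^{d+1}\ge Kk\qquad\text{and}\qquad n\eta^2\kappa^d\ge K^2\ln n, \tag{A.4}$$

which holds for $n$ large. By Lemma A.2 and (A.3), $A$ is then split, and its children have all sides at least $\kappa$. This is impossible at the leaf.

If $D$ is Lipschitz, then $|G(A,j,t)|\le Ch_j$, so (A.3) holds with $\kappa=c\eta^2$. Then (A.4) follows from $n\eta^{2d+2}\ge Ck$. □

*Proof of Theorem 4.1.* Let $\omega(A)$ be the oscillation of $D$ over the sub-rectangles of $A$. It is continuous, it increases with $A$, and $|D(A)-\tau(\mathbf x)|\le\omega(A)$ for $\mathbf x\in A$. Condition ♣ says that $\Gamma^\star=0$ implies $\omega=0$. Fix $\epsilon>0$. By compactness there is $\eta>0$ such that $\Gamma^\star\ge\eta$ on $\{\omega\ge\epsilon\}$.

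*Item 1.* By Lemma A.3, every leaf of a good tree has $\omega<\epsilon$ for $n$ large. Lemma A.2(1) concludes.

*Item 2.* Now $D$ is analytic, hence Lipschitz. The functions $\Gamma^\star$ and $\omega$ are continuous and subanalytic, as maxima of such functions over compact semialgebraic parameter sets.

We use the Łojasiewicz inequality (Bierstone and Milman (1988), Theorem 6.4). If $g_1,g_2$ are continuous subanalytic functions on a compact set and $g_1^{-1}(0)\subset g_2^{-1}(0)$, then $|g_1|\ge c|g_2|^s$ for some $c,s>0$. It gives $\Gamma^\star\ge c\,\omega^s$. By Lemma A.3, every leaf has $\omega\le C(k/n)^{1/(s(2d+2))}$.

*Item 3.* Take $\kappa$ as in (A.3). Call a node $A$ *favourable* if the smallest coordinate attaining $\Gamma^\star(A)$ is offered there. Choose $H$ such that $\mathbb P(\mathrm{Bin}(H,\pi)\le d/\kappa)\le\epsilon$.

Let $E(\mathbf x)$ be the event that the path to $\mathbf x$ has at least $H$ cuts and that at most $d/\kappa$ of its first $H$ nodes are favourable. Given the data and the previous steps, each node is favourable with probability at least $\pi$. So $E(\mathbf x)$ has probability at most $\epsilon$ given the data.

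In a given tree, the occurrence of $E(\mathbf x)$ depends on $\mathbf x$ through at most $2^H$ thresholds. As $\mathbf x$ varies, $B$ trees thus produce at most $(2^HB+1)^d$ patterns. Apply the Vapnik–Chervonenkis inequality (Devroye et al. (1996), Theorem 12.5) conditionally on the data. The probability that, for some $\mathbf x$, more than $2\epsilon B$ trees satisfy $E(\mathbf x)$ is at most

$$8(2^HB+1)^d\exp(-B\epsilon^2/32).$$

This is summable in $n$.

Fix $v>0$ and a good tree. Suppose that the leaf of $\mathbf x$ has $\omega\ge\epsilon$, and that the nodes of depth at most $H$ on its path have volume at least $v$. For $n$ large these nodes are all split, since their midpoint cuts are admissible. At each favourable one, Lemma A.2 and (A.3) show that the sum of the side lengths drops by at least $\kappa$. This sum starts at $d$, so $E(\mathbf x)$ holds.

The nodes of depth at most $H$ and volume less than $v$ cover a set of measure at most $2^{H+1}v$. Almost surely, therefore,

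$$\limsup_n\int_{\mathcal X}|\hat\tau_{B,n}-\tau|\le C(\epsilon+2^{H+1}v).$$

Let $v\to0$ and then $\epsilon\to0$.

Under the additional hypothesis, the largest offered value of $\Gamma$ is bounded below on each compact set $\{|A|\ge v'\}$, $v'>0$. By Lemma A.2, the children of such nodes have volume bounded below. By induction on the depth, there is $v>0$ such that, for $n$ large, all nodes of depth at most $H$ have volume at least $v$. The exceptional set above is then empty, and the bound $C\epsilon$ holds uniformly. □

### A.3. Rates

Assumption 4.2 is now in force, and we write $\delta=\delta(A)$. Note that $h_j\le\delta^{\nu_j}$ for every $j$, and that $\delta$ is nonincreasing along a path.

**Lemma A.4.** *Let $U$ be the projection of $A$ on the coordinates $\mathcal P$. Uniformly in $A$, $j$ and $t$,*

$$D(A)=\tau(\mathbf m)+\sum_{i\in\mathcal C}\beta_i(\mathbf m^J,U)\,h_i^2+\mathcal O(\delta^{3/2}), \tag{A.5}$$

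$$|G(A,j,t)|\le Ch_j\delta^{1-\nu_j}, \tag{A.6}$$

*and, as $\delta\to0$,*

$$G(A,j,t)=o(\delta)+\begin{cases}\frac12h_j\,\partial_j\tau(\mathbf m),&j\in\mathcal E,\\[2pt] (1-2t)\,\beta_j(\mathbf m^J,U)\,h_j^2,&j\in\mathcal C,\\[2pt] \sum_{i\in\mathcal C}h_i^2\big[\beta_i(\mathbf m^J,U_R)-\beta_i(\mathbf m^J,U_L)\big],&j\in\mathcal P.\end{cases} \tag{A.7}$$

*Proof.* Let $\Phi(\mathbf m,\mathbf h)=D(A)-\tau(\mathbf m)$. The formula for $\langle g\rangle_A$ makes sense for negative $h_i$, and shows that $\Phi$ is $C^3$ and even in each $h_i$. If $\mathbf h^J=0$, then $e$ and $\tau$ are constant on $A$, so $\Phi=0$. Taylor's formula in $\mathbf h^J$, together with $\|\mathbf h^J\|^2\le d\delta$, gives three facts.

- (a) The first derivatives of $\Phi$ in $\mathbf m$ and in $\mathbf h^{\mathcal P}$ are $\mathcal O(\delta)$.
- (b) $\partial\Phi/\partial h_i=\mathcal O(h_i)$ for $i\in J$.
- (c) $\Phi=\sum_{i\in J}\tilde\beta_i(\mathbf m^J,U)h_i^2+\mathcal O(\delta^{3/2})$, with continuous coefficients $\tilde\beta_i$.

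There are no mixed terms in (c), by evenness. The terms with $i\in\mathcal E$ are $\mathcal O(\delta^2)$.

To identify $\tilde\beta_i$ for $i\in\mathcal C$, let $h_i$ be the only nonzero length in $J$. The mean of a function $g$ for a weight $q$, over an interval of length $h$, is

$$g+h^2\Big(\frac{g''}{24}+\frac{g'q'}{12q}\Big)+o(h^2),$$

with all functions evaluated at the midpoint. Apply this to $g=\bar\tau_0$ with the weights $\bar fe$ and $\bar f(1-e)$, where $\bar f$ is the average of $f$ over $U$. Since $\tau$ does not depend on $x_i$, subtraction gives $\tilde\beta_i=\beta_i$. This proves (A.5).

The children $A_L,A_R$ differ by $h_j/2$ in the $j$-th coordinate of the centre and by at most $h_j$ in the $j$-th length. By (a) and (b), their values of $\Phi$ differ by $\mathcal O(h_j\delta+h_j^2)$ if $j\in J$, and by $\mathcal O(h_j\delta)$ if $j\in\mathcal P$. Their values of $\tau(\mathbf m)$ differ by $\frac12h_j\partial_j\tau(\mathbf m)+\mathcal O(h_j^2)$ if $j\in\mathcal E$, and are equal otherwise. This gives (A.6) and the first line of (A.7). The other lines follow by applying (A.5) to both children, using $(1-t)^2-t^2=1-2t$. □

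**Lemma A.5.** *Assume ♣, and let $\mathcal K$ be a compact set of regular points. There is $c>0$ such that $\Gamma^\star(A)\ge c\,\delta(A)$ for all $A\in\mathcal A$ that meet $\mathcal K$.*

*Proof.* Otherwise there are rectangles $A_l$ containing points $\mathbf x_l\in\mathcal K$, with $\delta(A_l)>0$ and $\Gamma^\star(A_l)/\delta(A_l)\to0$. Along a subsequence, $\mathbf x_l\to\mathbf x\in\mathcal K$ and $A_l\to A\ni\mathbf x$.

If $\delta(A)>0$, then $A$ is a trap, and by ♣ so are all its sub-rectangles. We may then replace $A_l$ by the image of $A$ under the homothety of centre $\mathbf x$ and ratio $1/l$. So in all cases we may assume $\delta(A_l)\to0$.

Along a further subsequence, $h_j^{1/\nu_j}/\delta\to\lambda_j$ for $j\in J$, with $\max_j\lambda_j=1$. Also $\mathbf m^J\to\mathbf x^J$, and the projections on $\mathcal P$ converge to some $U\ni\mathbf x^{\mathcal P}$. Divide (A.7) by $\delta$ and pass to the limit, for each $t\in(0,1)$.

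The first line gives $\lambda_j=0$ for $j\in\mathcal E$. Hence the vector with coordinates $u_j=\lambda_j\partial_je(\mathbf x)$, $j\in\mathcal C$, is nonzero. The second line gives $u_j\partial_j\bar\tau_0(\mathbf x^J,U)=0$ for all $j\in\mathcal C$. The third shows that $\sum_ju_j\partial_j\bar\tau_0(\mathbf x^J,\cdot)$ agrees on the two parts of every cut of $U$. This contradicts the regularity of $\mathbf x$. □

*Proof of Theorem 4.2.* Consider the path to $\mathbf x\in\mathcal K$ in a good tree. By Lemma A.5 and (A.6), any cut of a node on this path with $\Gamma(A,j,t)\ge\Gamma^\star(A)/K$ satisfies

$$\sqrt{t(1-t)}\cdot\frac{h_j}{\delta^{\nu_j}}\ge c.$$

Both factors are at most $1$. So there is $c_0\in(0,\frac18]$ such that every such cut satisfies

$$t(1-t)\ge c_0\qquad\text{and}\qquad t(1-t)h_j\ge c_0\,\delta^{\nu_j}. \tag{A.8}$$

We claim that, for a large constant $\Lambda$, every node on the path with $\delta\ge\Lambda\rho_n$ is split by such a cut and satisfies

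$$h_j\ge c_0\,\delta^{\nu_j}\quad\text{for all }j. \tag{A.9}$$

The root satisfies (A.9). If $A$ does, then $|A|\ge c_0^d\delta^{d_*}$. By (A.8) and Lemma A.5, a maximiser of $\Gamma(A,\cdot,\cdot)$ satisfies (A.1) provided that

$$n\delta^{d_*}\ge Ck\qquad\text{and}\qquad n\delta^{2+d_*}\ge C\ln n.$$

Both inequalities hold when $\delta\ge\Lambda\rho_n$ and $\Lambda$ is large. By Lemma A.2, $A$ is then split by a cut with $\Gamma\ge\Gamma^\star(A)/K$. By (A.8), and because $\delta$ does not increase, the children satisfy (A.9). The claim follows by induction.

The leaf $A$ of $\mathbf x$ therefore has $\delta(A)<\Lambda\rho_n$. By (A.5),

$$|D(A)-\tau(\mathbf x)|\le|\tau(\mathbf m)-\tau(\mathbf x)|+C\delta(A)\le C\rho_n.$$

The quantity $(\ln n/n)^{1/(2+d_*)}$ is a weighted geometric mean of $(k/n)^{1/d_*}$ and $\sqrt{\ln n/k}$, so it is at most their maximum. Item 1 now follows from Lemma A.2(1).

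For item 2, take $\mathcal K=\mathcal X$ and $L\ge1$. Then $\rho_n=(k/n)^{1/d_*}$ and $\sqrt{\ln n/k}\le L^{-1/2}\rho_n$, which gives the upper bound. Every leaf has $h_j\le(\Lambda\rho_n)^{\nu_j}$ for all $j$, and volume at least $\rho_n^{d_*}/K$. It follows that $h_j\ge c\rho_n^{\nu_j}$ for all $j$.

The linear part of $\tau$ at $\mathbf m$ integrates to zero over $A$, so $\langle\tau\rangle_A=\tau(\mathbf m)+\mathcal O(\rho_n^2)$. The $\beta_j$ are bounded below by compactness. Hence (A.5) gives, for $n$ large,

$$\int_A\big(D(A)-\tau(\mathbf x)\big)\,d\mathbf x\ge c\rho_n|A|.$$

Sum over the leaves and use Lemma A.2(1). The integrated error of each good tree is at least $(c-KL^{-1/2})\rho_n$, where $c$ does not depend on $L$. Choose $L$ large and average over the trees. □

*Proof of Theorem 4.4.* The shape of the nodes is given by (A.9). Their sides in $\mathcal P$ stay above $c_0$, and by (A.8) each cut multiplies a side by at most $1-c_0$. So the number of cuts along $\mathcal P$ is bounded.

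For item 2, let the chosen cut be along $j\in J$. Below, $o(1)$ is uniformly small when $\Lambda$, and then $n$, are large. We have $h_j=o(1)$ and $r(A)=o(\delta)$. All cuts with $t(1-t)\ge c_0$ are admissible. For those along $j$, Lemma A.1 and the continuity of $f$ give $\hat p=t+o(1)$. By (A.2) and (A.7),

$$\sqrt{\Delta(A,j,t)}=\theta\,\psi(t)+o(\delta),\qquad\psi(t)=\begin{cases}\sqrt{t(1-t)},&j\in\mathcal E,\\ \sqrt{t(1-t)}\,|1-2t|,&j\in\mathcal C,\end{cases}$$

where $\theta\ge0$ does not depend on $t$.

The chosen cut has $\Gamma\ge c\delta$, so $\theta\ge c\delta$. The maximisers of $\psi$ are $\frac12$ in the first case and $\frac12(1\pm2^{-1/2})$ in the second. They satisfy $t(1-t)\ge\frac18\ge c_0$. Comparing the chosen cut with them gives $\psi(t)\ge\max\psi-o(1)$, which proves the claim. □

### A.4. Almost every model

Generic behaviour of decision trees has been studied for binary covariates, for instance by Kalai and Teng (2008) and Brutzkus et al. (2020). Here we use the dimension count that is customary in the theory of prevalence.

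**Lemma A.6.** *Let $V$ be a Banach space and let $\mathcal Z\subset\mathbb R^p$ be $\sigma$-compact. For $t\in(0,1)$, let $\ell_t(z,v)$ be continuous on $\mathcal Z\times V$, linear in $v$ and locally Lipschitz in $z$. Suppose that for each $z$ the functionals $\ell_t(z,\cdot)$ span an infinite-dimensional space. Then, for almost every $v$, there is no $z$ such that $\ell_t(z,v)=0$ for all $t$.*

*Proof.* Given $z_0$, choose $t_0,\dots,t_p$ and $v_0,\dots,v_p$ such that the matrix $T(z)=(\ell_{t_i}(z,v_l))_{i,l}$ is invertible at $z_0$, hence near $z_0$. Countably many compact sets $\mathcal Z'$, each contained in such a neighbourhood, cover $\mathcal Z$.

Fix one of them. The set $N$ of those $v$ for which the vector $(\ell_{t_i}(z,v))_i$ vanishes at some $z\in\mathcal Z'$ is closed. For any $v$, we have $v+\sum_l\theta_lv_l\in N$ exactly when $\boldsymbol\theta=-T(z)^{-1}(\ell_{t_i}(z,v))_i$ for some $z\in\mathcal Z'$. These $\boldsymbol\theta$ form a Lipschitz image of a subset of $\mathbb R^p$, which is null in $\mathbb R^{p+1}$. Taking $\boldsymbol\theta$ uniform on a cube shows that $N$ is shy. □

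*Proof of Theorem 4.3.* Let $g$ be a positive continuous density on $[a,b]$. Put $z_t=a+t(b-a)$, $p_t=\int_a^{z_t}g$ and

$$s^g_t=\frac{\mathbb 1_{[z_t,b]}}{1-p_t}-\frac{\mathbb 1_{[a,z_t)}}{p_t}.$$

The right mean minus the left mean of a function $Q$ is $\int Q\,s_t^g\,g$. The functions $s_t^g$ jump at distinct points, so they are linearly independent. Polynomials separate finite signed measures on $[a,b]$. Hence the functionals $Q\mapsto\int Q\,s^g_t\,g$ are linearly independent on polynomials.

We apply Lemma A.6 four times. Its regularity hypotheses follow each time from the integral formula for $\langle\cdot\rangle_A$.

*Step 1: the propensity.* Let $j\in\mathcal C$ and $h_j>0$. Let $\bar e_A(z)$ be the ratio $\langle fe\rangle/\langle f\rangle$ on the slice $A\cap\{x_j=z\}$. Consider $\ell_t(A,e)=\bar e_A(a_j+th_j)-\bar e_A(a_j)$. On a polynomial $Q(x_j)$ it equals $Q(a_j+th_j)-Q(a_j)$, and these functionals are independent. So, for almost every $e$, none of the functions $\bar e_A$ is constant. Fix such an $e$.

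*Step 2: modifiers.* Let $j\in\mathcal E$ and $h_j>0$. Take $\ell_t=G(A,j,t)$, which is linear in $(\tau,\tau_0)$. Let $g_w$ be the normalised $j$-th marginal of $q_w$ on $A$. At $(\tau,\tau_0)=(Q(x_j),0)$ we have $\ell_t=\int Q\,s_t^{g_1}g_1$, so Lemma A.6 applies.

*Step 3: confounders.* Let $j\in\mathcal C$ and $h_j>0$, with the same notation. At $(\tau,\tau_0)=(0,Q(x_j))$,

$$\ell_t=\int Q\,\big(s_t^{g_1}g_1-s_t^{g_0}g_0\big).$$

The ratio $g_1/g_0$ is proportional to $\bar e_A/(1-\bar e_A)$, so it is continuous and nonconstant. By the intermediate value theorem, we can choose arbitrarily many points $t_i$ such that this ratio is nonconstant on each of the intervals into which the $z_{t_i}$ divide $[a_j,b_j]$.

Suppose that $\sum_i\lambda_i\ell_{t_i}=0$. Then, almost everywhere,

$$\Big(\sum_i\lambda_is_{t_i}^{g_1}\Big)g_1=\Big(\sum_i\lambda_is_{t_i}^{g_0}\Big)g_0.$$

On each interval both brackets are constant, while $g_1/g_0$ is not. So both brackets vanish, and all the $\lambda_i$ are zero. Lemma A.6 applies again.

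Steps 2 and 3 prove the first assertion. In particular every trap has $\mathbf h^J=0$. On the sub-rectangles of such a trap, $D$ equals the constant value of $\tau$. Thus ♣ holds.

*Step 4: regularity.* Let $i\in\mathcal P$. Take as parameter $(\mathbf x^J,U,\mathbf u)$, where the $i$-th side of $U$ has positive length and $\mathbf u\in\mathbb R^{\mathcal C}$ is a unit vector. For the cut $(i,t)$ of $U$, set

$$\ell_t=\sum_{j\in\mathcal C}u_j\big[\partial_j\bar\tau_0(\mathbf x^J,U_R)-\partial_j\bar\tau_0(\mathbf x^J,U_L)\big].$$

Choose $j$ with $u_j\ne0$. At $\tau_0(\mathbf y)=(y_j-x_j)Q(y_i)$ we get $\ell_t=u_j\int Q\,s_t^g\,g$, where $g$ is the normalised $i$-th marginal of $f$ on $\{\mathbf x^J\}\times U$. By Lemma A.6, for almost every pair, item 2 of Definition 4.2 holds for every $U$ that is not a point. For $U=\{\mathbf x^{\mathcal P}\}$, it holds if $\partial_j\tau_0(\mathbf x)\neq0$ for all $j\in\mathcal C$.

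It remains to show that, for almost every $C^3$ function $g$ and each of its variables $x_j$, we have $\partial_jg\ne0$ almost everywhere. This applies to $e$, $\tau$ and $\tau_0$. The set of $g$ for which $\{\partial_jg=0\}$ has measure at least $1/l$ is closed. It meets each line $\{g+\theta x_j:\theta\in\mathbb R\}$ in at most $l$ points, since the level sets of $\partial_jg$ are disjoint. So it is shy. □

### A.5. The counterexample

*Proof of Proposition 5.1.* Consider a node $A$ whose third side is $[0,1]$. In arm $w$, the image of the third covariate by $F_w$ is uniform. For any cut along $x_3$, its right mean minus its left mean is therefore $\frac12$, in both arms. Hence

$$G(A,3,t)=0,\qquad G(A,j,t)=h_j/2\quad(j=1,2),\qquad D(A)=m_1+m_2.$$

Suppose that, in a good tree, a cut of $A$ at $x_3=z$ is admissible. In a subsample of size $N$, the expected number of treated points on the left is $N|A|F_1(z)/2$. The expected number of controls on the right is $N|A|(1-F_0(z))/2$. Since $\min\{F_1(z),1-F_0(z)\}\le\frac38$, Lemma A.1 gives

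$$\tfrac3{16}N|A|\ge(1-o(1))k.$$

For the midpoint cut of the longer of the first two sides, each expected count is $N|A|/4\ge(\frac43-o(1))k$. So this cut is admissible too.

That side has length at least $|A|^{1/2}$. By (A.2), its midpoint cut has $\sqrt\Delta\ge c|A|^{1/2}-Cr(A)$, whereas the cut along $x_3$ has $\sqrt\Delta\le Cr(A)$. Moreover

$$r(A)/|A|^{1/2}\le K\sqrt{n\ln n}/k\to0.$$

So the cut along $x_3$ is not chosen. By induction, no good tree cuts along $x_3$ when $n$ is large.

Every node then satisfies $\Gamma^\star(A)=\max(h_1,h_2)/4$. By Lemma A.3, the first two sides of the leaves tend to zero uniformly. Lemma A.2(1) concludes. □
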